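# Tight Approximation Limits for the BRAINZOOM Objective with the Smoothness Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

How well can the BRAINZOOM objective for MEG–fMRI fusion be minimized? Its authors guarantee stationarity and leave open whether the problem is NP-hard. For their smoothness prior, we determine the best achievable error up to constants. We fix the splitting penalty and an admissible fMRI protocol, such as a Gamma response with two frames after the MEG recording ends, and we assume bounded data energy per voxel. With $T$ time samples and prior weight $\rho\ge1$, let $L=T\rho^{-1/4}$ be large, and let $\sigma^2$ be the optimal cost per voxel. The answer is an additive error per voxel of order
$$L^{-4/7}+(\sigma/L)^{4/9}.$$
This error *(a) is guaranteed* at every local minimum for a fixed MEG scale, whatever the lead field, *(b) is achievable* in polynomial time when the scale is optimized too, and *(c) cannot be improved* for $\sigma$ below a constant: some local minima attain it, and beating it is NP-hard. For periodic time, the order is $L^{-2/3}+(\sigma/L^2)^{2/7}$.

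## 1 Introduction

MEG follows brain activity quickly but through few sensors, while fMRI sees every voxel but only through slow averages. Fu et al. [7] fuse the two by fitting one voxel-by-time matrix, linearly to MEG and quadratically to fMRI. Their algorithm, BRAINZOOM, uses variable splitting and learns the relative scale of the modalities. A second-difference smoothness prior worked best in their experiments.

Their Theorem 1 concerns convergence to stationary points, and they describe the problem as "possibly NP-hard". A stationary point can be far from optimal. We ask how far that guarantee can be strengthened, by any efficient algorithm.

The answer is governed by the number $L$ of temporal degrees of freedom that the prior leaves free. As $L$ grows, the problem becomes *easier* to approximate, at a precise rate. Under the assumptions of Section 3.1, our contributions are:

- **Global Guarantee**: For a fixed scale, every second-order stationary point is nearly optimal. The error per voxel does not depend on the number of voxels, the number of sensors, or the size and conditioning of the lead field.
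- **Efficient Algorithm**: The same error is achievable in polynomial time for the full problem, including the split variable and the unknown scale.
- **Matching Hardness**: Improving this error beyond a constant factor is NP-hard, even when the sensors number an arbitrarily small fixed fraction of the voxels. In particular, the problem is NP-hard.
- **Matching Examples**: With no complexity assumption, we construct fixed-scale instances with local minima whose error has this order.

| Property | Fu et al. [7] | This paper |
|---|---|---|
| Guarantee | stationarity | gap to the global optimum |
| Hardness | left open | matches the guarantee |
| Error per voxel, open time | N/A | $\Theta(L^{-4/7}+(\sigma/L)^{4/9})$ |
| Error per voxel, periodic time | N/A | $\Theta(L^{-2/3}+(\sigma/L^2)^{2/7})$ |

Table 1: Guarantees for the smoothness-regularized objective. Open time is the setting of [7].

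## 2 Background and Related Work

**Multi-modal Fusion:** Later theory for image fusion, such as [8, 12], asks when the latent image is recoverable. We ask how well a given objective can be optimized. We know of no earlier global guarantee or hardness result for the objective of [7].

**Approximately Optimal Local Minima:** The closest upper bounds concern the rank-$k$ Burer–Monteiro factorization [6] of semidefinite programs. Montanari [10] and Mei, Misiakiewicz, Montanari and Oliveira [9] showed that local optima over products of spheres are nearly global. The error in [9] is $1/(k-1)$ times the range of the semidefinite program. Recent work gives sharp bounds for positive semidefinite costs [1] and treats further constraints [2]. We borrow from [9] the idea of averaging the Hessian over directions built from a global solution.

Those results use invariance under rotations of the $k$ columns. In our problem the columns are time samples, and the data, the hemodynamic response and the prior all break that invariance. No rank parameter is given, so the effective one must be derived. Our error also stays bounded however large the quadratic cost becomes.

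**Hardness of Grothendieck Problems:** The rank-$k$ positive semidefinite Grothendieck problem has approximation ratio $1-\Theta(1/k)$ [4]. Briët, Regev and Saket [5] proved tight NP-hardness for the little Grothendieck problem. We use their result as a black box, in the form given by Bhattiprolu et al. [3]. The contrast between Gaussian vectors and sign vectors, which drives both of our lower bounds, comes from this literature. Our step is to show that fMRI and the prior together impose an effective rank that matches the upper bound.

## 3 Proposed Analysis

**3.1 Notations & Modeling Assumptions** There are $n$ voxels, $m$ sensors, $T$ time samples and $K$ fMRI frames. The lead field $A\in\mathbb R^{m\times n}$ is arbitrary. The MEG data are $X\in\mathbb R^{m\times T}$ and the fMRI data are $Y\in\mathbb R^{n\times K}$. Norms are Euclidean or Frobenius, and $*$ is the entrywise product. The matrices $H_s$ and $H_t$ take second differences along the voxel index and along time.

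We rescale the recording to $[0,1]$ and fix a response curve $b:[0,1]\to\mathbb R^K$ with $\|b(s)\|\le1$. The fMRI operator $B\in\mathbb R^{T\times K}$ has rows $b(t/T)$ for $t=0,\dots,T-1$. We treat two settings.

- *Open time* ($\beta=1$): $b$ is Lipschitz and $|s|=s$.
- *Periodic time* ($\beta=2$): $b$ is 1-periodic with Lipschitz derivative, $H_t$ wraps around, and $|s|=\min(s,1-s)$.

Let $\mathcal B$ be the space of functions $\langle r,b(\cdot)\rangle$ with $r\in\mathbb R^K$. We assume that $b$ is *admissible*, meaning:

- **(A1)** $\mathcal B$ contains a strictly positive function $\phi$. We normalize $\phi(0)=1$.
- **(A2)** For some unit vector $e$ and some $c>0$, the function $\lambda=\langle e,b\rangle$ satisfies $\lambda(0)=0$ and $\lambda(s)\ge c|s|^\beta$.

Thus fMRI sees every instant and can single out time $0$. The upper bounds need only (A1).

For the Gamma response used in [7], $b_j(s)\propto(s_j-s)_+^{k-1}\exp(-(s_j-s)/\vartheta)$, where $s_j$ is the time of frame $j$. This is admissible in open time if $k\ge2$ and two frames satisfy $1<s_j<s_{j'}$. Indeed, $b_j$ is positive, and $b_{j'}/b_j$ has positive derivative on $[0,1]$. So $b_{j'}-b_{j'}(0)b_j/b_j(0)$, rescaled, gives (A2). In periodic time it suffices that $\mathcal B$ contain $1$ and $\cos2\pi s$.

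We fix the splitting penalty $\mu>0$ and assume
$$\|X\|^2+\|Y\|^2\le5n,\qquad \rho\ge1,\qquad L:=T\rho^{-1/4}\ge L_0. \tag{3.1}$$
The first condition sets the units: the energy per voxel over the whole recording is of order one. The positive constants $c,C,L_0$ depend only on $b$ and $\mu$, and $c,C$ may change from line to line.

**3.2 Problem formulation** Up to an additive constant, Problem (3.7) of [7] with the smoothness prior is to minimize
$$f(Z,W,\tau)=\|X-\tau AZ\|^2+\|Y-(Z*W)B\|^2+\mu\|Z-W\|^2+\rho\left(\|H_sZ\|^2+\|ZH_t\|^2\right) \tag{3.2}$$
over $Z,W\in\mathbb R^{n\times T}$ and $\tau\in\mathbb R$. Write
$$\mathrm{OPT}_\tau=\min_{Z,W}f/n,\qquad \mathrm{OPT}=\inf_\tau\mathrm{OPT}_\tau .$$
Both are at most 5, and the minimum exists by Lemma 1 below.

For $\sigma\ge0$, define $\delta=\delta(\sigma)$ as the unique positive root of
$$L^\beta\delta^{1+5\beta/4}=\sigma+\sqrt\delta. \tag{3.3}$$
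Up to absolute constants,
$$\delta(\sigma)\asymp\begin{cases}L^{-4/7}+(\sigma/L)^{4/9}&\text{in open time},\\ L^{-2/3}+(\sigma/L^2)^{2/7}&\text{in periodic time}.\end{cases}$$
The function $\delta$ increases with $\sigma$. Setting $h=1/(L\delta^{5/4})$, we have
$$h^\beta=\frac{\delta}{\sigma+\sqrt\delta},\qquad \delta\ge L^{-2/3},\qquad \delta\big(\sigma+\sqrt{\delta(\sigma)}\big)\le2\delta(\sigma). \tag{3.4}$$
The last inequality follows from (3.3), because $2^{1+5\beta/4}>1+\sqrt2$.

Here is the intuition for (3.3). At cost $\delta$, fMRI lets activity move within a window of $hT$ samples, and the prior permits pulses of length $(\rho/\delta)^{1/4}$. The window therefore holds $hL\delta^{1/4}$ pulses. This count acts as a rank, and (3.3) says that its reciprocal equals $\delta$.

**3.3 Proposed method** For fixed $\tau$, put
$$Q=\tau^2A^\top A+\rho H_s^\top H_s,\qquad \|U\|_Q^2=\|U\|^2+\operatorname{tr}(U^\top QU).$$
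Call $(Z,W)$ *nearly second-order stationary* if $\nabla_Wf=0$ and, for all $U,V$,
$$|\langle\nabla_Zf,U\rangle|\le L^{-1}\sqrt n\,\|U\|_Q,\qquad \nabla^2f[(U,V),(U,V)]\ge-L^{-1}\|U\|_Q^2. \tag{3.5}$$
Every local minimum qualifies. Our algorithm is:

1. Let $\tau$ range over zero and a geometric grid.
2. For each $\tau$, eliminate $W$ by least squares. Take gradient and negative-curvature steps in the norm $\|\cdot\|_Q$ until (3.5) holds.
3. Return the best point found.

Step 2 is standard second-order optimization; see [9, 11].

**3.4 Approximation Properties**

**Theorem 1** *Under the assumptions of Section 3.1:*

*1) For every $\tau$, every nearly second-order stationary point satisfies*
$$f/n\le\mathrm{OPT}_\tau+C\,\delta\big(\sqrt{\mathrm{OPT}_\tau}\big).$$

*2) Suppose the data and weights are rational and $b$ can be evaluated to $j$ bits in time polynomial in $j$ and the input length. Then a deterministic polynomial-time algorithm finds $(Z,W,\tau)$ with*
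$$f/n\le\mathrm{OPT}+C\,\delta\big(\sqrt{\mathrm{OPT}}\big).$$

The proof is in Appendix B.

**Remark.** Part 1 covers each limit point of BRAINZOOM with positive semidefinite Hessian. We do not claim that BRAINZOOM always reaches one. Stationarity alone is not enough. If $X=0$ and every row of $Y$ is $b(0)$, the origin is stationary with cost $\|b(0)\|^2>0$ per voxel, whereas $\mathrm{OPT}\le CL^{-4/5}$ by (C.3).

## 4 Hard Instances

Both parts of Theorem 1 are tight up to constants.

**Theorem 2** *Under the assumptions of Section 3.1, fix $T$, $\rho$ and $0\le\sigma\le\min(1,\mu/2)$.*

*1) It is NP-hard to distinguish*
$$\mathrm{OPT}\le\sigma^2+CL^{-4/5}\qquad\text{from}\qquad\mathrm{OPT}\ge\sigma^2+c\,\delta(\sigma).$$
*This holds with $m\le\gamma n$ for any fixed $\gamma\in(0,1)$, with $c,C,L_0$ then depending also on $\gamma$.*

*2) There is an instance, with $m$ unrestricted, such that $\sigma^2\le\mathrm{OPT}_1\le\sigma^2+\delta(\sigma)$ and $f(\cdot,\cdot,1)$ has a local minimum with*
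$$f/n\ge\mathrm{OPT}_1+c\,\delta(\sigma).$$

The proof is in Appendix C. By (3.4), $L^{-4/5}$ is negligible next to $\delta(\sigma)$. Hence, unless P = NP, the constant in Theorem 1(2) cannot be made arbitrarily small at any of these levels of misfit. Taking $\sigma=0$ and $L$ large also rules out every constant-factor multiplicative approximation.

In both constructions, fMRI asks each voxel to emit one unit of energy near time $0$. A single pulse multiplied by a pattern of signs does this cheaply. MEG restricts the spatial patterns to a subspace. If the available patterns look Gaussian, the voxel energies can be equalized only by superposing many pulses. There is room for only about $1/\delta$ of them, which leaves a variance of order $\delta$.

## 5 Conclusions

For a fixed admissible protocol and splitting penalty, we have determined how far the guarantee of [7] can be improved under the smoothness prior.

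- **Achievable**: An error of $O(\delta)$ per voxel holds at all fixed-scale local minima and is reachable in polynomial time.
- **Unavoidable**: Some fixed-scale local minima have error $\Omega(\delta)$, and so does every polynomial-time algorithm in the worst case, unless P = NP.
- **Scope**: The results concern objective values, not distance to the true activity. The lower bounds use constructed lead fields, and we have not estimated the constants. The other priors in [7] are not covered.

## References

[1] Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres. arXiv:2612.34824.

[2] The Grothendieck landscape for a class of SDPs. arXiv:2612.40367.

[3] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani. Inapproximability of matrix $p\to q$ norms. arXiv:1802.07425.

[4] J. Briët, F. M. de Oliveira Filho, and F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. In *ICALP*, 2010.

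[5] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. In *FOCS*, 2015. arXiv:1412.4413.

[6] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95:329–357, 2003.

[7] X. Fu, K. Huang, O. Stretcu, H. A. Song, E. Papalexakis, P. Talukdar, T. Mitchell, N. Sidiropoulos, C. Faloutsos, and B. Poczos. BrainZoom: High resolution reconstruction from multi-modal brain signals. In *SDM*, 2017.

[8] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma. Hyperspectral super-resolution: A coupled tensor factorization approach. *IEEE Transactions on Signal Processing*, 66(24), 2018.

[9] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In *COLT*, 2017. arXiv:1703.08729.

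[10] A. Montanari. A Grothendieck-type inequality for local maxima. arXiv:1603.04064.

[11] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108:177–205, 2006.

[12] J. Song, S. Shrestha, and X. Fu. Unregistered spectral image fusion: Unmixing, adversarial learning, and recoverability. arXiv:2603.21510.

# Supplementary Materials

## A Basic estimates

Time series are row vectors, and $\phi_t$ means $\phi(t/T)$; the same convention applies to other functions. Taking $L_0$ large makes $\delta$, $h$ and $L^{-4/5}/\delta$ as small as needed, uniformly for $\sigma\le\sqrt5$.

Since $\mathcal B$ is finite-dimensional, a function in $\mathcal B$ with supremum norm $M$ has $L^2$ norm at least $cM$ and Lipschitz constant at most $CM$. In periodic time, its derivative also has Lipschitz constant at most $CM$.

**Lemma 1**

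*(a) For $z,w\in\mathbb R^T$, we have $\|z\|^2+\|w\|^2\le C(\|(z*w)B\|+\|z-w\|^2)$.*

*(b) Any run of $\ell\le T$ consecutive samples supports a unit vector $\xi$, symmetric about the middle of the run, with $\|\xi H_t\|^2\le C\ell^{-4}$. We call it a pulse.*

*(c) From a sequence of length at most $\ell$, subtract the affine sequence matching its first two terms. The remainder has norm at most $(\ell-1)^2$ times the norm of the second differences.*

*Proof.* (a) Multiply $z_t^2+w_t^2=2z_tw_t+(z_t-w_t)^2$ by $\phi_t$ and sum. By (A1), $c\le\phi_t\le C$, and $\sum_t\phi_tz_tw_t$ is a fixed linear function of $(z*w)B$.

(b) Take $\sin^2(\pi j/(\ell+1))$ for $j=1,\dots,\ell$, extended by zero. Its squared norm is at least $c\ell$. It has at most $\ell+2$ nonzero second differences, each $O(\ell^{-2})$. Normalize it.

(c) The remainder is a truncated convolution of the second differences with $(1,2,\dots,\ell-2)$. Apply Young's inequality. ∎

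We also use the ridge regression identity
$$\min_w\left\{\|y-(z*w)B\|^2+\mu\|z-w\|^2\right\}=r\left(I+\mu^{-1}B^\top\operatorname{Diag}(z*z)B\right)^{-1}r^\top, \tag{A.1}$$
where $r=y-(z*z)B$. The inverse has operator norm at most 1. So (A.1) is smooth in $z$, and its derivatives up to order three are bounded by a polynomial in $\|z\|$, $\|y\|$ and $T$.

## B Proof of Theorem 1

We prove each part as a proposition.

**Proposition 1** *Fix $\tau$ and let $\sigma^2=\mathrm{OPT}_\tau$. A nearly second-order stationary point has $f/n\le\sigma^2+C\delta(\sigma)$.*

*Proof.* Write $f$ for the value at the given point $(Z,W)$, whose rows are $z_i,w_i$. Let $r_i$ be row $i$ of $(Z*W)B-Y$, and define
$$\Lambda_i=\langle r_i,b\rangle\in\mathcal B,\qquad M_i=\sup|\Lambda_i|,\qquad \Gamma_{it}=1-\Lambda_{it}/\mu,\qquad \psi_{it}=2\Lambda_{it}-\Lambda_{it}^2/\mu .$$
Then $\sum_iM_i^2\le f$. The condition $\nabla_Wf=0$ reads $W=\Gamma*Z$.

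Completing the square gives $\mu(u-v)^2+2\Lambda_{it}uv=\mu(v-\Gamma_{it}u)^2+\psi_{it}u^2$. Accordingly, set
$$\mathcal S(U,V)=\operatorname{tr}(U^\top QU)+\sum_{i,t}\psi_{it}U_{it}^2+\mu\|V-\Gamma*U\|^2+\rho\|UH_t\|^2 .$$
Expanding (3.2) yields the exact identities
$$f(Z+U,W+V,\tau)-f=\langle\nabla_Zf,U\rangle+\mathcal S(U,V)+\|(U*W+Z*V+U*V)B\|^2, \tag{B.1}$$
$$\tfrac12\nabla^2f[(U,V),(U,V)]=\mathcal S(U,V)+\|(U*W+Z*V)B\|^2. \tag{B.2}$$

*Step 1: testing with pulses.* Take $u\in\mathbb R^n$ and pulses $\xi^1,\dots,\xi^d$ on adjacent disjoint runs of length $\ell$. Let $\Pi_i$ be the orthogonal projection onto the span of the $K$ products of $z_i$ with the columns of $B$. For each $j$, use the direction with rows
$$U_i=u_i\xi^j,\qquad V_i=u_i(I-2\Pi_i)(\Gamma_i*\xi^j).$$
Since $w_i=\Gamma_i*z_i$,
$$U_i*w_i+z_i*V_i=2u_i\,z_i*(I-\Pi_i)(\Gamma_i*\xi^j).$$
This row is annihilated by $B$, so the last term of (B.2) vanishes. Also $V_i-\Gamma_i*U_i=-2u_i\Pi_i(\Gamma_i*\xi^j)$. The pulses are orthonormal, so
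$$\sum_j\|\Pi_i(\Gamma_i*\xi^j)\|^2\le\|\Pi_i\operatorname{Diag}(\Gamma_i)\|^2\le K\max_t\Gamma_{it}^2\le C(1+M_i^2).$$
Let $p_t=d^{-1}\sum_j(\xi^j_t)^2$, a probability vector. Averaging (3.5) over $j$ gives
$$0\le u^\top Qu+L^{-1}\|u\|_Q^2+\sum_iu_i^2\left[\sum_tp_t\psi_{it}+\frac{C\rho}{\ell^4}+\frac{C(1+M_i^2)}d\right]. \tag{B.3}$$

*Step 2: pulses across the whole recording.* Let $d$ be a large constant and $\ell=\lfloor T/d\rfloor$, with the first run starting at $0$. We may assume $T\ge L\ge2d^2$. Then $\rho\ell^{-4}\le1$. Every time $t/T$ in run $j$ is within $2/d$ of every point of $[(j-1)/d,j/d]$. Hence
$$\sum_tp_t\Lambda_{it}^2\ge\int_0^1\Lambda_i^2-CM_i^2/d\ge(c-C/d)M_i^2 .$$
For $d$ large enough, the bracket in (B.3) is at most $C-cM_i^2$. Therefore
$$\sum_iM_i^2u_i^2\le C\|u\|_Q^2\qquad\text{for all }u. \tag{B.4}$$
This estimate is what removes the dependence on the lead field.

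*Step 3: pulses in a short window.* Now let $d$ and $\ell$ be the least odd integers with $d\ge1/\delta$ and $\ell\ge(\rho/\delta)^{1/4}$. Then $d\ell\le9hT\le T$.

Given $t$, place the pulses on a window of $d\ell$ samples containing $t$. In periodic time, center the window at $t$, so that the linear Taylor term of $\Lambda_i$ averages to zero. In both settings,
$$\Big|\sum_{t'}p_{t'}\Lambda_{it'}-\Lambda_{it}\Big|\le Ch^\beta M_i .$$
By concavity, $\psi_{it'}\le\psi_{it}+2\Gamma_{it}(\Lambda_{it'}-\Lambda_{it})$. Substituting in (B.3), and using (B.4) and $1/L\le\delta$, we obtain
$$-u^\top Qu-\sum_i\psi_{it}u_i^2\le C\delta\|u\|_Q^2+Ch^\beta\sum_iM_i|\Gamma_{it}|u_i^2. \tag{B.5}$$

*Step 4: comparison with the optimum.* Let $(Z^\star,W^\star)=(Z+U,W+V)$ be a global minimizer for this $\tau$. Apply (B.5) to column $t$ of $U$, sum over $t$, and use (B.1):
$$f-n\sigma^2\le\frac{\sqrt n}L\|U\|_Q+C\delta\|U\|_Q^2+Ch^\beta\sum_{i,t}M_i|\Gamma_{it}|U_{it}^2-\mu\|V-\Gamma*U\|^2. \tag{B.6}$$
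To bound the right side, put
$$\alpha_i=\|(z_i*w_i)B\|+\|(z_i^\star*w_i^\star)B\|,\qquad \nu_i=\|z_i-w_i\|+\|z_i^\star-w_i^\star\| .$$
Both points have cost at most $f$. Thus
$$\|\alpha\|^2\le C(n+f),\qquad \|V-U\|^2\le\|\nu\|^2\le Cf,\qquad \operatorname{tr}(U^\top QU)\le4f .$$
Lemma 1(a) gives $\|U_i\|^2\le C(\alpha_i+\nu_i^2)$, and so $\|U\|_Q^2\le C(n+f)$.

Considering which of $\alpha_i$ and $\nu_i^2$ is larger, we also get $\|U_i\|^2\le C(\alpha_i+\nu_i\|U_i\|)$. Cauchy–Schwarz and (B.4) then give
$$\sum_iM_i\|U_i\|^2\le C\sqrt f\,\|\alpha\|+C\|\nu\|\,\|U\|_Q\le C\sqrt{f(n+f)} .$$
Entrywise, $|\Gamma*U|\le|V-\Gamma*U|+|V-U|+|U|$. Using (B.4) again,
$$\sum_{i,t}M_i|\Gamma_{it}|U_{it}^2\le C\|U\|_Q\|V-\Gamma*U\|+C\sqrt{f(n+f)} .$$
The negative term of (B.6) absorbs the first term here, at a cost of $Ch^{2\beta}\|U\|_Q^2\le C\delta\|U\|_Q^2$. Hence
$$f-n\sigma^2\le C\delta(n+f)+Ch^\beta\sqrt{f(n+f)} .$$
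Write $f/n=\sigma^2+\Delta$. Since $\sigma^2\le5$, $h^\beta\sigma\le\delta$ and $h^\beta\le\sqrt\delta$,
$$\Delta\le C\big(\delta+\sqrt{\delta\Delta}+\sqrt\delta\,\Delta\big).$$
For small $\delta$, this forces $\Delta\le C\delta$. ∎

**Proposition 2** *Under the hypotheses of Theorem 1(2), the algorithm of Section 3.3 runs in polynomial time and achieves the stated bound.*

*Proof.* By Lemma 1(a), points with $f\le6n$ have $\|Z\|_Q^2+\|W\|^2\le Cn$. Also $\rho\le T^4$.

*Fixed scale.* Eliminate $W$ using (A.1), and substitute $Z=(I+Q)^{-1/2}\tilde Z$. The MEG and spatial terms together now have a Hessian of operator norm at most 2. So, within distance 1 of the sublevel set $\{f\le6n\}$, the first three derivatives of the reduced function are bounded by some $R=\operatorname{poly}(n,T)\ge1$.

Start at $\tilde Z=0$. If the gradient norm exceeds $1/(2L)$, or the Hessian has an eigenvalue below $-1/(2L)$, take a step of length $1/(4RL)$ in the corresponding direction. Choose its sign so that the linear term is nonpositive. By Taylor's theorem, the cost drops by at least $c/(R^2L^3)$. The process therefore stops after polynomially many steps.

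The reduced Hessian at $U$ equals $\min_V\nabla^2f[(U,V),(U,V)]$, so the final point satisfies (3.5). All margins are inverse polynomial, and polynomially many bits of precision suffice.

*The grid.* We may assume $A\ne0$. Since $A$ is rational, we can compute numbers $0<s_-\le s_+$ of polynomial bit length that enclose its nonzero singular values. Let $\zeta$ be a sufficiently small inverse polynomial in $n,T$. The grid consists of $0$ and the progression of ratio $1+\zeta$ from $\tau_0=\zeta/s_+$ to its first term $\tau_1\ge1/(\zeta s_-)$. It has polynomial size.

Take a point with $f/n\le\mathrm{OPT}+1/L$. Negating all three variables if needed, assume $\tau\ge0$. There are three cases.

- If $\tau<\tau_0$, replace $\tau$ by $0$. The MEG prediction moves by at most $C\zeta\sqrt n$.
- If $\tau_0\le\tau\le\tau_1$, round $\tau$ up to a grid value $\tau'$ and multiply $Z$ by $\tau/\tau'$.
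- If $\tau>\tau_1$, write $Z=Z_0+Z_1$ with columns in $\ker A$ and $(\ker A)^\perp$, respectively. Use $\tau_1$ and $Z_0+(\tau/\tau_1)Z_1$.

In the last two cases the MEG prediction is unchanged and $Z$ moves by at most $C\zeta\sqrt n$. For the third case, this follows from $\tau s_-\|Z_1\|\le\|\tau AZ\|\le C\sqrt n$. The other terms of $f$ have polynomial Lipschitz constants on this region.

Thus some grid value satisfies $\mathrm{OPT}_\tau\le\mathrm{OPT}+2/L$. Proposition 1 and (3.4) finish the proof. ∎

## C Proof of Theorem 2

Let $\delta=\delta(\sigma)$, and give $Y$ identical rows $y=b(0)-\sigma e$. Then $\|Y\|^2\le4n$. Define the excess cost of one voxel by
$$E(z,w)=\|y-(z*w)B\|^2+\mu\|z-w\|^2+\rho\|zH_t\|^2-\sigma^2,$$
so that
$$f-n\sigma^2=\|X-\tau AZ\|^2+\rho\|H_sZ\|^2+\sum_iE(z_i,w_i). \tag{C.1}$$
Write $v(z)=\sum_t\lambda_tz_t^2$ and $\|z\|_\phi^2=\sum_t\phi_tz_t^2$.

**Lemma 2** *For all $z,w$, the value $E=E(z,w)$ satisfies*
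$$\sigma v(z)+\rho\|zH_t\|^2\le E,\qquad v(z)\le C(\sqrt E+E),\qquad(\|z\|_\phi-1)^2\le CE. \tag{C.2}$$
*Moreover, some unit vector $\xi$ satisfies*
$$E(\xi,\xi)=E(-\xi,-\xi)\le CL^{-4/5}. \tag{C.3}$$

*Proof.* With $\eta=(z*w)B-b(0)$,
$$E=\|\eta\|^2+2\sigma\langle e,\eta\rangle+\mu\|z-w\|^2+\rho\|zH_t\|^2 .$$
Since $\lambda(0)=0$ and $0\le\lambda\le1$,
$$2\langle e,\eta\rangle=2\sum_t\lambda_tz_tw_t\ge v(z)-\|z-w\|^2 .$$
As $\sigma\le\mu/2$, it follows that
$$E\ge\|\eta\|^2+\sigma v(z)+\tfrac\mu2\|z-w\|^2+\rho\|zH_t\|^2,\qquad v(z)\le2\|\eta\|+\|z-w\|^2 .$$
These give the first two inequalities.

Next, $\sum_t\phi_tz_tw_t-1$ is a fixed linear function of $\eta$. Hence
$$\big|\|z\|_\phi^2-1\big|\le C\|\eta\|+C\|z\|\,\|z-w\|\le C(1+\|z\|_\phi)\sqrt E .$$
Dividing by $1+\|z\|_\phi$ gives the third inequality.

For (C.3), take the pulse on the first $\ell=\lceil TL^{-4/5}\rceil$ samples. It has $\|\eta\|\le C\ell/T\le CL^{-4/5}$, and $\rho\ell^{-4}\le L^{-4/5}$. ∎

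The next lemma shows that Gaussian-like activity must pay much more.

**Lemma 3** *Let $z,w,x$ be random vectors in $\mathbb R^T$ with finite second moments. Suppose that for every $u\in\mathbb R^T$,*
$$\mathbb E|\langle x,u\rangle|\le(1+1/L)\sqrt{2/\pi}\,\big(\mathbb E\langle x,u\rangle^2\big)^{1/2}. \tag{C.4}$$
*Then $\bar E:=\mathbb E\big[E(z,w)+\|z-x\|^2\big]\ge c_0\delta$, where $c_0\in(0,1]$ depends only on $b$ and $\mu$.*

*Proof.* We may assume $\bar E\le\delta$.

*Step 1: the activity is close to a space of dimension $O(1/\delta)$.* By (C.2), $\sigma\,\mathbb Ev(z)\le\delta$ and $\mathbb Ev(z)\le C\sqrt\delta$. So $\mathbb Ev(z)\le Ch^\beta$ by (3.4). Let $D\ge1$ be a constant to be chosen. By (A2), the expected energy of $z$ outside the window $|t/T|\le Dh$ is at most $C/D$.

Cut this window into runs of length $\ell=\lceil(\rho/(D\delta))^{1/4}\rceil$, the last possibly shorter. Let $\mathcal W$ consist of the vectors that are affine on each run and zero outside the window. Since $hT=\rho^{1/4}\delta^{-5/4}$,
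$$\dim\mathcal W\le4D^{5/4}/\delta+4 .$$
Lemma 1(c) and (C.2) give
$$\mathbb E\operatorname{dist}(z,\mathcal W)^2\le C/D+(\ell-1)^4\delta/\rho\le C/D .$$

Put $\tilde x=\sqrt\phi*x$. Let $\Sigma$ be its second-moment matrix, and let $\theta=\sqrt{\operatorname{tr}\Sigma}$. By (C.2),
$$\mathbb E(\|\tilde x\|-1)^2\le C\bar E. \tag{C.5}$$
In particular $3/4\le\theta^2\le5/4$. For $D$ large and $\delta$ small,
$$\mathbb E\operatorname{dist}(\tilde x,\sqrt\phi*\mathcal W)^2\le C/D+C\delta\le1/4 .$$
The orthogonal projection $\Pi$ onto $\sqrt\phi*\mathcal W$ thus has $\operatorname{tr}(\Pi\Sigma)\ge1/2$. By Cauchy–Schwarz,
$$\chi:=\operatorname{tr}\Sigma^2\ge\frac1{4\dim\mathcal W}\ge c\delta .$$

*Step 2: the norm must fluctuate.* Let $g$ be an independent standard Gaussian row, and put $q=g\Sigma g^\top$. Then
$$\mathbb Eq=\theta^2,\qquad\mathbb E(q-\theta^2)^2=2\chi,\qquad\mathbb E(q-\theta^2)^4=12\chi^2+48\operatorname{tr}\Sigma^4\le60\chi^2 .$$
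Write $(q-\theta^2)^2=(\sqrt q-\theta)(\sqrt q+\theta)(q-\theta^2)$ and apply Cauchy–Schwarz twice:
$$4\chi^2\le\mathbb E(\sqrt q-\theta)^2\,\big[\mathbb E(\sqrt q+\theta)^4\big]^{1/2}\big[\mathbb E(q-\theta^2)^4\big]^{1/2}\le C\chi\,\mathbb E(\sqrt q-\theta)^2 .$$
Since $\mathbb E(\sqrt q-\theta)^2=2\theta(\theta-\mathbb E\sqrt q)$, we obtain $\mathbb E\sqrt q\le\theta-c\delta$.

Now average (C.4) over $u=\sqrt\phi*g$. For large $L$,
$$\mathbb E\|\tilde x\|\le(1+1/L)\,\mathbb E\sqrt q\le\theta-c\delta/2 .$$
So $\operatorname{Var}\|\tilde x\|=\theta^2-(\mathbb E\|\tilde x\|)^2\ge c\theta\delta/2$. By (C.5), this variance is at most $C\bar E$. ∎

We use the following result, which is the case $r=1$ of [3, Theorem 3.1] and builds on [5]. The matrix constructed there has rational entries.

**Fact.** *For every fixed $\varepsilon>0$, a polynomial-time reduction maps a 3-CNF formula to a symmetric $N\times N$ matrix $P_0$ such that:*

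- *If the formula is satisfiable, then $P_0\omega=\omega$ for some $\omega\in\{\pm1\}^N$.*
- *Otherwise, $N^{-1}\|P_0u\|_1\le(\sqrt{2/\pi}+\varepsilon)N^{-1/2}\|u\|$ for all $u$.*

**Proposition 3** *The gap problem of Theorem 2(1) is NP-hard with $m\le\gamma n$.*

*Proof.* Apply the Fact with $\varepsilon\le1/(2L)$. Let $S=\lceil3/\gamma\rceil$, $J=S\lceil\rho L\rceil$ and $n=NJ$. Form $\mathcal V\subset\mathbb R^n$ from $\ker(I-P_0)$ by repeating each coordinate $J$ times consecutively. Let $P$ be the orthogonal projection onto $\mathcal V$.

Divide the voxels into consecutive blocks of size $S$. For the first two indices of each block, include the corresponding row of $I-P$ as a sensor, with data zero. Add one calibration sensor that reads voxel 1, with data $\sqrt n\,\xi$, where $\xi$ is from (C.3). Then $m=2n/S+1\le\gamma n$, and (3.1) holds.

*Satisfiable case.* Take a sign vector $\omega\in\mathcal V$, and set $z_i=w_i=\omega_i\xi$ and $\tau=\omega_1\sqrt n$. The MEG term vanishes. The spatial term is at most $8\rho N\le8n/L$. By (C.1) and (C.3), $\mathrm{OPT}\le\sigma^2+CL^{-4/5}$.

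*Unsatisfiable case.* Consider any $(Z,W,\tau)$. Every term on the right of (C.1) is nonnegative.

Suppose $|\tau|\le1$. If $\|z_1\|\le\sqrt n/2$, the calibration sensor costs at least $n/4$. Otherwise $E(z_1,w_1)\ge cn$ by (C.2), since $n\ge L_0$. Either cost is at least $cn\delta$.

Suppose $|\tau|>1$. On each block, $PZ$ has identical rows, so $Z-PZ$ has the same spatial second differences there as $Z$. Its first two rows in the block are read by sensors. Lemma 1(c) therefore gives
$$\|Z-PZ\|^2\le C_\gamma\left(\|X-\tau AZ\|^2+\rho\|H_sZ\|^2\right).$$
Choose a voxel uniformly at random, and let $z,w,x$ be its rows in $Z,W,PZ$. For each $u$, the vector $PZu^\top$ lies in $\mathcal V$. Repeating coordinates preserves normalized norms, so the Fact implies (C.4). Lemma 3 and (C.1) now give $f/n\ge\sigma^2+c_\gamma\delta$.

Finally, $\sqrt{n\,\mathrm{OPT}}$ is 1-Lipschitz in $(X,Y)$. Rounding the data toward zero to polynomially many bits preserves both (3.1) and the gap. ∎

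**Proposition 4** *There is an instance as described in Theorem 2(2).*

*Proof.* We hide a sign pattern among Gaussian patterns, and penalize it just enough to create a barrier.

*Step 1: a population problem.* Let $E_*(z)=\min_wE(z,w)$. By (A.1), $E_*$ is smooth, with polynomially growing derivatives up to order three. By (C.2), $E_*(z)\ge c\|z\|^2-C$.

Let $\omega$ be a uniform sign and $g$ an independent standard Gaussian row. With $\kappa=c_0\delta/2$, define
$$\Psi(a,G)=\mathbb E\,E_*(\omega a+gG)+\kappa\|a\|^2,\qquad a\in\mathbb R^T,\ G\in\mathbb R^{T\times T}.$$
This function is continuous and coercive. Let $G_0$ minimize $\Psi(0,\cdot)$, with value $\Psi_0$. Centered Gaussian vectors satisfy (C.4), so Lemma 3 with $x=z$ gives $\Psi_0\ge c_0\delta$.

Choose $R$ such that $\Psi>\Psi_0$ whenever $\|G\|\ge R$. For $\|G\|\le R$ and $\|a\|\le1$, we use Lindeberg's replacement argument. Replacing $\omega$ by an independent standard Gaussian preserves its first two moments. By Taylor's theorem, the expectation changes by at most $C'\|a\|^3$, where $C'$ may depend on all the fixed parameters. The resulting vector is centered Gaussian, so its expected cost is at least $\Psi_0$. Thus
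$$\Psi(a,G)\ge\Psi_0+\kappa\|a\|^2-C'\|a\|^3 .$$
For small $\alpha>0$, it follows that $\Psi\ge\Psi_0$ on the compact set $\Omega=\{\|a\|\le\alpha,\ \|G\|\le R\}$. It also follows that $\Psi\ge\Psi_0+4\varepsilon$ on $\partial\Omega$, for some $0<\varepsilon\le1/L$.

*Step 2: a finite instance.* Draw $N$ independent copies of $(\omega,g)$. Repeat each $J$ times consecutively to form the rows of $F\in\mathbb R^{n\times(T+1)}$, where $n=NJ$. For $N>T$, the matrix $F$ almost surely has full column rank. Every $Z$ then has unique coordinates
$$Z=F\binom aG+Z_\perp,\qquad F^\top Z_\perp=0 .$$
Define
$$\hat\Psi(Z)=\frac1n\sum_iE_*(z_i)+\frac\rho n\|H_sZ\|^2+\kappa\|a\|^2 .$$
The uniform law of large numbers applies on $\Omega$, because the integrand is continuous and has an integrable envelope. For a fixed sample, the spatial term is $O(1/J)$ on $\Omega\times\{0\}$. So we can fix a sample, and then $J\ge\rho L$, such that $|\hat\Psi-\Psi|\le\varepsilon$ on $\Omega\times\{0\}$. By uniform continuity, there is $\zeta>0$ such that $|\hat\Psi-\Psi|\le2\varepsilon$ on
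$$\Omega'=\Omega\times\{\|Z_\perp\|\le\zeta\}.$$

Both $a$ and $Z_\perp$ are obtained from $Z$ by left multiplication. Hence there is a lead field with
$$\|AZ\|^2=n\kappa\|a\|^2+4n\varepsilon\|Z_\perp\|^2/\zeta^2 .$$
Take $X=0$ and $\tau=1$. By (C.1),
$$\min_Wf/n-\sigma^2=\hat\Psi(Z)+4\varepsilon\|Z_\perp\|^2/\zeta^2 .$$
The right side is at most $\Psi_0+\varepsilon$ at $(0,G_0,0)$, and at least $\Psi_0+2\varepsilon$ on $\partial\Omega'$. Its minimum over $\Omega'$ is therefore attained in the interior. Together with the optimal $W$, this point is a local minimum of $f(\cdot,\cdot,1)$, and it has
$$f/n\ge\sigma^2+\Psi_0-2\varepsilon\ge\sigma^2+c_0\delta-2/L .$$

On the other hand, the choice $(a,G,Z_\perp)=(\xi,0,0)$ has rows $\pm\xi$ and spatial cost at most $8n/L$. By (C.1) and (C.3),
$$\sigma^2\le\mathrm{OPT}_1\le\sigma^2+c_0\delta/2+CL^{-4/5}.$$
For $L\ge L_0$, the upper bound is at most $\sigma^2+\delta$, and the local minimum exceeds $\mathrm{OPT}_1$ by at least $c_0\delta/4$. ∎
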